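\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[left=2.0cm,right=2.0cm,top=2.5cm,bottom=3.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Relative Lipschitz continuity of differences of monotone operators]{Relative Lipschitz continuity and algorithms for zeros of differences of monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a vector field on an open convex subset of $\R^d$ is a difference of monotone operators if and only if it is Lipschitz relative to a convex function, meaning that its full derivative, including the skew-symmetric part, is bounded in the Hessian metric of that function. For a monotone operator bounded by $1$, the convex function can be chosen with Lipschitz constant $\cot\frac{\pi}{4d}$, and this constant is optimal in every dimension. The proof uses a non-symmetric version of the Lagrangian phase. We deduce a three-point inequality for Bregman distances which requires no continuity of the operators. It yields convergence, with explicit rates, of a Bregman variant of an algorithm of A. Moudafi under a Minty condition, and an ergodic rate $O(\sqrt{\log N}/N)$ for forward steps with arbitrary bounded monotone operators.
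\end{abstract}

\maketitle

\section{Introduction}
Given maximally monotone operators $T,S$ on a Hilbert space, Moudafi \cite{Mou} proposed to approximate a point of
\[
\Gamma:=\{x\mid Tx\cap Sx\neq\emptyset\}
\]
by the iteration
\[
x_{n+1}=(\mathrm{Id}+\mu_nS)^{-1}(x_n+\mu_nT_{\lambda_n}x_n),
\]
where $T_\lambda$ is the Yosida approximate of $T$. His convergence theorem concerns finite dimensional spaces and operators $T$ that are bounded on bounded sets. It requires $\lambda_n\to0$ and $\sum\mu_n/\lambda_n<\infty$, as well as the condition $\norm{x_{n+1}-x_n}/\mu_n\to0$ on the iterates themselves. Pischke \cite{Pis} obtained rates of metastability and, under metric regularity, rates of convergence for this method. His analysis assumes in addition a modulus of uniform continuity for $T$, which forces $T$ to be single-valued in the interior of its domain. One difficulty behind these hypotheses is that $T$ enters through a forward step, while a monotone operator need not have any continuity.

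A known way to do without Lipschitz continuity is to measure it in the geometry of a convex function $g$. For gradients, this is the relative smoothness of \cite{BBT,LFN}. For operators that are not gradients, it appears in the area convexity of Sherman \cite{She}, in the relative Lipschitzness of Cohen, Sidford and Tian \cite{CST}, and in their common relaxation by Jambulapati and Tian \cite{JT}. For smooth data, the underlying second-order condition on a field $F$ is
\begin{equation}\label{eq:rel}
\langle DF(x)a,b\rangle^2\leq\langle D^2g(x)a,a\rangle\,\langle D^2g(x)b,b\rangle\qquad\text{for all }x,a,b.
\end{equation}
In these works, $g$ is either assumed to be given or constructed for a particular class of problems, such as bilinear games. This leaves the question of which operators admit such a function at all.

If $F$ is the gradient of a convex function, that function will do. In general, the derivative of a monotone operator is only a measure \cite{AA}, and monotonicity gives a sign only to its symmetric part. For example, the planar field $F(x)=x+\log\norm{x}\,x^\perp$ is monotone and satisfies \eqref{eq:rel} for $a=b$ with $g=\norm{\cdot}^2$. It is not Lipschitz near $0$, so \eqref{eq:rel} fails for every $g$ of class $C^2$. The analysis of forward steps needs the case $a\neq b$. Asplund's decomposition \cite{Asp}, recently used for algorithms with Lipschitz operators in \cite{LRY}, splits a subdifferential off a monotone operator but gives no such bound on the remainder.\\

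In this paper, we answer the question completely in finite dimensions, with \eqref{eq:rel} read in the sense of distributions. Every maximally monotone operator on $\R^d$ with range in the unit ball satisfies \eqref{eq:rel} for a convex function $g$ with Lipschitz constant at most
\[
c_d:=\cot\frac{\pi}{4d},
\]
and no smaller constant works (Theorems \ref{thm:main} and \ref{thm:sharp}). As a consequence, \emph{the relatively Lipschitz fields are exactly the differences of monotone operators} (Theorem \ref{thm:char}).

We then convert \eqref{eq:rel} into a derivative-free inequality with absolute constants (Theorem \ref{thm:three}). Up to the square root of a logarithm, it is the inequality of \cite{JT}. It takes the place of the modulus of continuity in \cite{Pis}, and it gives rates for a Bregman variant of Moudafi's method with non-summable steps and with no condition on the iterates (Theorem \ref{thm:alg}). There, we assume instead that a Minty solution exists. The function $g$ depends on the operator and is obtained by Perron's method. We make no claim that it can be computed efficiently.

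\section{Relative Lipschitz continuity, phases and the optimal constant}
Throughout, $U\subseteq\R^d$ is nonempty, open and convex. We use the Euclidean norm, the associated operator norm and the Loewner order $\preceq$. We write $T^\circ x$ for the element of minimal norm in $Tx$ and $g^*$ for the convex conjugate of $g$.

We need the following standard facts (see \cite{AA,BC}). A maximally monotone operator on $\R^d$ has a closed graph and convex values. Its domain contains the interior of the closure of that domain, and equals $\R^d$ if the range is bounded. In the interior of its domain, the operator is locally bounded, upper semicontinuous and almost everywhere single-valued. By the Debrunner--Flor theorem, a monotone operator with range in a closed ball has a maximally monotone extension with range in the same ball.

\begin{definition}
A symmetric matrix $H$ \emph{controls} $M\in\R^{d\times d}$ if
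\[
2\langle Ma,b\rangle\leq\langle Ha,a\rangle+\langle Hb,b\rangle\qquad\text{for all }a,b\in\R^d.
\]
A field $F\in L^1_{\mathrm{loc}}(U;\R^d)$ is \emph{Lipschitz relative to} a convex function $g:U\to\R$ if, for all $a,b\in\R^d$,
\[
2\,\partial_a\langle F,b\rangle\leq\partial_a^2g+\partial_b^2g
\]
in the sense of distributions.
\end{definition}

For smooth data, this is equivalent to \eqref{eq:rel}, as one sees by rescaling $a$ and $b$. The property is local, and it is preserved by mollification and by $L^1_{\mathrm{loc}}$-limits of the pair $(F,g)$. If $F_i$ is Lipschitz relative to $g_i$ for $i=1,2$, then $F_1\pm F_2$ is Lipschitz relative to $g_1+g_2$. In particular, any convex function may be added to $g$.

For $\eta>0$, fix a smooth convex $\varrho_\eta:\R\to\R$ with $\varrho_\eta(t)=|t|$ for $|t|\geq\eta$, and define the regularized maximum
\[
m_\eta(s,t):=\tfrac12\big(s+t+\varrho_\eta(s-t)\big).
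\]
Then $\max\leq m_\eta\leq\max+\eta$, and $m_\eta(s,t)=\max\{s,t\}$ if $|s-t|\geq\eta$. For smooth $h_1,h_2$, we have
\begin{equation}\label{eq:max}
D^2m_\eta(h_1,h_2)\succeq\tau D^2h_1+(1-\tau)D^2h_2,\qquad\tau:=\tfrac12\big(1+\varrho_\eta'(h_1-h_2)\big)\in[0,1].
\end{equation}
By mollifying and passing to the limit, we see that a field which is Lipschitz relative to both $g_1$ and $g_2$ is Lipschitz relative to $\max\{g_1,g_2\}$.\\

Our strategy is to replace control by a stronger convex constraint whose boundary is described by a determinant. The integral of that determinant can be computed without any knowledge of the fine structure of the operator.

\begin{definition}
Let $\mathcal{P}$ be the set of pairs $(M,Q)$ of real $d\times d$ matrices such that $M+M^{\top}\succ0$ and $Q$ is symmetric with $Q\succeq0$. For $(M,Q)\in\mathcal{P}$, put $A:=Q^{1/2}MQ^{1/2}$. If $\norm{A}<1$, the \emph{phase} of $(M,Q)$ is
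\[
\Theta(M,Q):=\frac12\sum_{j=1}^d\arctan\nu_j,
\]
where $\nu_1,\dots,\nu_d\geq0$ are the eigenvalues of $(I-A^{\top}A)^{-1}(A+A^{\top})$. If $\norm{A}\geq1$, we set $\Theta(M,Q):=\infty$.
\end{definition}

The set where $\Theta$ is finite is open in $\mathcal{P}$, and $\Theta$ is continuous on it. If $M$ is symmetric and $\lambda>1$, the double angle formula gives
\begin{equation}\label{eq:scalar}
\Theta\big(M,(\lambda M)^{-1}\big)=d\arctan(1/\lambda).
\end{equation}
This is less than $\pi/4$ exactly when $\lambda>c_d$.

\begin{lemma}\label{lem:phase}
Let $0<\theta<\pi/4$ and $(M,Q)\in\mathcal{P}$.
\begin{enumerate}
\item If $\Theta(M,Q)<\infty$, then $\det(I+iMQ)=re^{i\Theta(M,Q)}$ for some $r>0$.
\item The set $\{\Theta\leq\theta\}$ is closed in $\mathcal{P}$.
\item The set $\mathcal{K}_\theta(M):=\{H\succ0\mid\Theta(M,H^{-1})\leq\theta\}$ is convex and upward closed for $\preceq$. Each of its elements $H$ controls $M$, and in particular $H\succeq\frac12(M+M^{\top})$.
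\item If $\Theta(M,Q)\leq\theta$ and $0\preceq Q'\preceq Q$, then $\Theta(M,Q')\leq\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E:=\frac12(M+M^{\top})$.
\begin{enumerate}
\item We have $\det(I+iMQ)=\det(I+iA)$ and $(I+iA^{\top})(I+iA)=(I-A^{\top}A)+i(A+A^{\top})$. Hence
\[
\det(I+iMQ)^2=\det(I-A^{\top}A)\prod_j(1+i\nu_j).
\]
So $e^{-i\Theta(M,Q)}\det(I+iMQ)$ has a positive square, and is thus real and nonzero. Replacing $Q$ by $tQ$ and letting $t$ run from $0$ to $1$ shows that it is positive.

\item If $\Theta\leq\theta$, then every $\nu_j$ is at most $\tan2\theta$, that is,
\[
A+A^{\top}\preceq\tan(2\theta)\,(I-A^{\top}A).
\]
At a limit point in $\mathcal{P}$, this inequality and $\norm{A}\leq1$ persist. Suppose that $\norm{Av}=\norm{v}=1$ there. Then $\langle EQ^{1/2}v,Q^{1/2}v\rangle\leq0$, so $Q^{1/2}v=0$ and $Av=0$, a contradiction. Hence $\norm{A}<1$ at the limit, and the claim follows by continuity.

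\item For $Q=H^{-1}$, we have $I-A^{\top}A=H^{-1/2}P(H)H^{-1/2}$ with $P(H):=H-M^{\top}H^{-1}M$. Thus $\norm{A}<1$ if and only if $P(H)\succ0$. In that case, the $\nu_j$ are the eigenvalues of $2P(H)^{-1}E$, and so
\[
2\Theta(M,H^{-1})=\operatorname{tr}\operatorname{arccot}\big(\tfrac12E^{-1/2}P(H)E^{-1/2}\big).
\]
The map $P$ is concave and increasing for $\preceq$, because inversion is convex and decreasing. The function $\operatorname{arccot}$ is convex and decreasing on $(0,\infty)$, so $\operatorname{tr}\operatorname{arccot}$ is convex and decreasing on positive definite matrices. This gives the first claim. The second follows from $\norm{H^{-1/2}MH^{-1/2}}<1$.

\item Let $\theta<\theta'<\pi/4$. For small $\kappa>0$, we have $\Theta(M,Q+\kappa I)\leq\theta'$, and then $\Theta(M,Q'+\kappa I)\leq\theta'$ by (3). Let $\kappa\to0$, using (2), and then let $\theta'\to\theta$.\qedhere
\end{enumerate}
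\end{proof}

\begin{definition}
A smooth field $u:\R^d\to\R^d$ is \emph{regular} if $Du$ is bounded and $Du+Du^{\top}\succeq2\varepsilon I$ for some $\varepsilon>0$. Given $0<\theta<\pi/4$, a \emph{smooth subsolution for $u$} is a smooth $h:\R^d\to\R$ with $D^2h(x)\in\mathcal{K}_\theta(Du(x))$ for all $x$. A \emph{subsolution} is a locally uniform limit of smooth subsolutions.
\end{definition}

By Lemma \ref{lem:phase}(3), $u$ is Lipschitz relative to each of its subsolutions. Subsolutions may have corners. Their conjugates are more regular, so all integrations will take place in the dual variable.

\begin{lemma}\label{lem:dual}
Let $g$ be a subsolution for a regular field $u$. Then $g^*$ is finite and has a Lipschitz gradient. At every point $y$ where $\nabla g^*$ is differentiable,
\[
\Theta\big(Du(\nabla g^*(y)),D^2g^*(y)\big)\leq\theta.
\]
\end{lemma}
\begin{proof}
Let $h_n\to g$ be smooth subsolutions. By Lemma \ref{lem:phase}(3), the $h_n$ and $g$ are $\varepsilon$-strongly convex. So their conjugates have $\varepsilon^{-1}$-Lipschitz gradients, and $h_n^*\to g^*$ locally uniformly. The $h_n^*$ are smooth and satisfy the claimed inequality everywhere, since $D^2h_n^*=(D^2h_n\circ\nabla h_n^*)^{-1}$.

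Put $x:=\nabla g^*(y)$ and $Q:=D^2g^*(y)$. For $\kappa>0$, let $q$ be the second-order Taylor polynomial of $g^*$ at $y$ minus $\frac\kappa2\norm{\cdot-y}^2$. Then $g^*-q$ has a strict local minimum at $y$, so $h_n^*-q$ has local minima at points $y_n\to y$. At these points,
\[
\nabla h_n^*(y_n)=\nabla q(y_n)\to x,\qquad Q-\kappa I\preceq D^2h_n^*(y_n)\preceq\varepsilon^{-1}I.
\]
Pass to subsequences as $n\to\infty$ and then as $\kappa\to0$. Lemma \ref{lem:phase}(2) gives a matrix $Q'\succeq Q$ with $\Theta(Du(x),Q')\leq\theta$. Now apply Lemma \ref{lem:phase}(4).
\end{proof}

The next lemma is the main step. Its conclusion does not depend on the size of $Du$.

\begin{lemma}\label{lem:core}
Let $u$ and $\nabla\beta$ be regular fields which agree outside a nonempty compact set $K$. Let $\lambda>c_d$ and $r>0$. Then $u$ is Lipschitz relative to a convex function $g:\R^d\to\R$ such that
\[
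g\leq\lambda\beta\text{ on }\overline{B}(0;r)\qquad\text{and}\qquad g(x_0)\geq\lambda\beta(x_0)\text{ for some }x_0\in K.
\]
\end{lemma}
\begin{proof}
Fix $\theta$ with $d\arctan(1/\lambda)<\theta<\pi/4$.

\emph{Step 1: the envelope.} Let $h_0:=N\norm{\cdot}^2-N'$. Since $Du$ and $D^2\beta$ are bounded, we can choose $N$ so large that $h_0$ is a smooth subsolution for $u$ and $h_0-\lambda\beta\to\infty$ at infinity. Then choose $N'$ so large that $h_0\leq\lambda\beta$ on $\overline{B}(0;r)$. Put $\phi:=\max\{h_0,\lambda\beta\}$, let $\mathcal{S}$ be the set of smooth subsolutions $h\leq\phi$ for $u$, and define
\[
g:=\sup\mathcal{S}.
\]
Then $g$ is convex and $h_0\leq g\leq\phi$. In particular, $g\leq\lambda\beta$ on $\overline{B}(0;r)$.

If $h,h'\in\mathcal{S}$, then $m_\eta(h,h')-\eta\in\mathcal{S}$ by \eqref{eq:max} and Lemma \ref{lem:phase}(3). So there are $h_n\in\mathcal{S}$ converging to $g$ on a countable dense set. By convexity, they converge locally uniformly. Thus $g$ is a subsolution.

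\emph{Step 2: the equation.} Let $\nabla g^*$ be differentiable at $y$, and put $x:=\nabla g^*(y)$ and $Q:=D^2g^*(y)$. We claim that
\begin{equation}\label{eq:equation}
g(x)<\phi(x)\quad\text{implies}\quad\Theta(Du(x),Q)=\theta.
\end{equation}
Otherwise, the phase is less than $\theta$ by Lemma \ref{lem:dual}. Then there is a $\kappa>0$ such that $(Q+2\kappa I)^{-1}\in\mathcal{K}_\theta(Du(x'))$ for all $x'$ near $x$. For small $\xi$, put $y':=y+(Q+\kappa I)^{-1}\xi$. Taylor expansion of $g^*$ at $y$ gives
\[
g(x+\xi)\geq\langle x+\xi,y'\rangle-g^*(y')\geq g(x)+\langle y,\xi\rangle+\tfrac12\langle(Q+\kappa I)^{-1}\xi,\xi\rangle.
\]
Define the quadratic polynomial
\[
q(x+\xi):=g(x)+\langle y,\xi\rangle+\tfrac12\langle(Q+2\kappa I)^{-1}\xi,\xi\rangle.
\]
We can choose a small closed ball $B$ around $x$ and an $\eta>0$ such that $D^2q\in\mathcal{K}_\theta(Du)$ and $q\leq g\leq\phi-2\eta$ on $B$, while $q+4\eta\leq g$ on $\partial B$.

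Take $n$ with $h_n>g-\eta$ on $B$. Then $m_\eta(h_n,q+\eta)$ equals $h_n$ near $\partial B$ and is at most $\phi$ on $B$. Extended by $h_n$ outside $B$, it belongs to $\mathcal{S}$. Its value at $x$ is at least $g(x)+\eta$, a contradiction. This proves \eqref{eq:equation}.

\emph{Step 3: a comparison function.} Suppose that $g<\lambda\beta$ on $K$. Choose $k>0$ with $g<\lambda\beta-2k$ on $K$, and put
\[
h:=\lambda\beta-k,\qquad O:=\{g<h\},\qquad\tilde g:=\max\{g,h\}.
\]
The set $O$ is open and contains $K$. It is bounded because $g\geq h_0$.

By \eqref{eq:scalar}, $h$ is a smooth subsolution for $\nabla\beta$. For $\eta\leq k$, so is $m_\eta(h_n,h)$. Indeed, this function equals $h$ near $K$, and off $K$ we have $Du=D^2\beta$, so that \eqref{eq:max} applies. Hence $\tilde g$ is a subsolution for $\nabla\beta$.

\emph{Step 4: integration.} Consider the Lipschitz maps
\[
W:=u\circ\nabla g^*,\qquad\widetilde W:=\nabla\beta\circ\nabla\tilde g^*,
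\]
and the bounded open set $Z:=(\nabla g^*)^{-1}(O)=\partial g(O)$. Let $y\notin Z$ and $x:=\nabla g^*(y)$. Then $\tilde g(x)=g(x)$ and $\tilde g\geq g$, so $y\in\partial\tilde g(x)$. Thus
\begin{equation}\label{eq:outside}
\nabla\tilde g^*(y)=\nabla g^*(y)\notin O\qquad\text{for }y\notin Z.
\end{equation}
As $K\subseteq O$, it follows that $W=\widetilde W$ off $Z$, and so $DW=D\widetilde W$ almost everywhere off $Z$.

The integral of the Jacobian determinant of a Lipschitz map over a ball depends only on its boundary values. Applying this on a large ball gives
\[
\int_Z\det(I+tDW)\,dy=\int_Z\det(I+tD\widetilde W)\,dy
\]
for all real $t$. Both sides are polynomials in $t$, so we may take $t=i$ and obtain
\begin{equation}\label{eq:identity}
\int_Z\operatorname{Im}\big(e^{-i\theta}\det(I+iDW)\big)\,dy=\int_Z\operatorname{Im}\big(e^{-i\theta}\det(I+iD\widetilde W)\big)\,dy.
\end{equation}

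Almost everywhere, $DW=Du(\nabla g^*)D^2g^*$, and similarly for $\widetilde W$. Since $g<\phi$ on $O$, the left integrand vanishes almost everywhere by \eqref{eq:equation} and Lemma \ref{lem:phase}(1). The right integrand is nonpositive almost everywhere, since by Lemma \ref{lem:dual} the corresponding phase lies in $[0,\theta]$.

Finally, $\tilde g=h$ on $O$, so $\nabla\tilde g^*=(\nabla h)^{-1}$ on the nonempty open set $\nabla h(O)$. This set is contained in $Z$ by \eqref{eq:outside}. On it, $\widetilde W(y)=y/\lambda$, and the right integrand equals $\operatorname{Im}(e^{-i\theta}(1+i/\lambda)^d)<0$. This contradicts \eqref{eq:identity}.
\end{proof}

To apply this, we turn a bounded monotone field into a gradient near infinity, at almost no cost in its size. Put $\omega(x):=(1+\norm{x}^2)^{1/2}$.

\begin{lemma}\label{lem:cutoff}
Let $u:\R^d\to\overline{B}(0;1)$ be smooth and monotone. For $0<\delta<1$, there are smooth monotone fields $u_\delta$ such that $u_\delta=(1+2\delta)\nabla\omega$ outside a compact set and $u_\delta\to u$ locally uniformly as $\delta\to0$.
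\end{lemma}
\begin{proof}
Since $\int^\infty dt/t$ diverges, there is a smooth nonincreasing $\chi:\R\to[0,1]$ which equals $1$ for $t\leq1/\delta$, vanishes for large $t$ and satisfies $|t\chi'(t)|\leq4\delta^2$. Set
\[
u_\delta:=\chi(\omega)u+\big(1+2\delta-(1+\delta)\chi(\omega)\big)\nabla\omega.
\]
Only monotonicity needs proof. For $a\in\R^d$, put $s:=|\langle\nabla\omega,a\rangle|$ and $t:=(\norm{a}^2-s^2)^{1/2}$. Then $\langle D^2\omega\,a,a\rangle=t^2/\omega$ and $|\langle u,a\rangle|\leq s+t$. The coefficient of $\nabla\omega$ is at least $\delta$, so
\[
\langle Du_\delta\,a,a\rangle\geq|\chi'(\omega)|\big((1+\delta)s^2-(s+t)s\big)+\frac{\delta t^2}{\omega}\geq|\chi'(\omega)|\Big(\delta s^2-st+\frac{t^2}{4\delta}\Big)\geq0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a maximally monotone operator on $\R^d$ with range in $\overline{B}(0;C)$. Then $T^\circ$ is Lipschitz relative to a convex function $g:\R^d\to\R$ whose Lipschitz constant is at most $C\cot\frac{\pi}{4d}$.
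\end{theorem}
\begin{proof}
We may assume $C=1$. Let $u$ be a mollification of $T^\circ$. Fix $\delta$ and $\lambda>c_d$, and let $K$ be a closed ball outside of which $u_\delta=(1+2\delta)\nabla\omega$. For $\varepsilon>0$, apply Lemma \ref{lem:core} with $r=1/\varepsilon$ to
\[
u_\delta+\varepsilon\,\mathrm{Id}\qquad\text{and}\qquad\beta_\varepsilon:=(1+2\delta)\omega+\tfrac\varepsilon2\norm{\cdot}^2.
\]
This gives convex functions $g_\varepsilon$ and points $x_\varepsilon\in K$ with $g_\varepsilon(x_\varepsilon)\geq0$. As $\varepsilon\to0$, the $g_\varepsilon$ are locally uniformly bounded above. They are then locally uniformly bounded below as well, since $g_\varepsilon(x)\geq-g_\varepsilon(2x_\varepsilon-x)$.

A subsequence therefore converges locally uniformly to a convex function $g\leq\lambda(1+2\delta)\omega$, and $u_\delta$ is Lipschitz relative to $g$. A convex function with this upper bound is $\lambda(1+2\delta)$-Lipschitz. Subtract the constant $g(0)$. Now let $\delta\to0$, $\lambda\to c_d$ and the radius of mollification tend to $0$, and apply the Arzel\`a--Ascoli theorem.
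\end{proof}

We next show that the constant cannot be improved. The example superposes oscillations on separated scales, in the manner of the laminates used to disprove Korn's inequality in $L^1$ \cite{CFM}.

\begin{theorem}\label{thm:sharp}
For every $d\geq1$ and $L<\cot\frac{\pi}{4d}$, there is a maximally monotone $T$ on $\R^d$ with range in $\overline{B}(0;1)$ such that $T^\circ$ is not Lipschitz relative to any $L$-Lipschitz convex function.
\end{theorem}
\begin{proof}
Let $V$ be the upper triangular matrix with entries $1$ on the diagonal and $2$ above it. Put $\alpha:=\pi/(4d)$ and $a_j:=\sin((2j-1)\alpha)$. Since $2a_j\sin\alpha=\cos((2j-2)\alpha)-\cos(2j\alpha)$, we get
\[
(Va)_j=\frac{\cos((2j-2)\alpha)+\cos(2j\alpha)}{2\sin\alpha}=c_d\cos((2j-1)\alpha)=c_d\,a_{d+1-j}.
\]
So $\norm{V}\geq c_d$.

Fix a small $\delta>0$. Choose a smooth $1$-periodic function $\rho$ with $|\rho'|\leq1$ and with $|\rho'|=1$ outside a set $\Lambda$ consisting of two short intervals per period. If these are short enough, there is a smooth $1$-periodic $\sigma$ with $\sigma''\leq\delta$ everywhere and $\sigma''\leq-c_d$ on $\Lambda$. For small $\varepsilon>0$, put $\xi_j:=\rho'(x_j/\varepsilon^j)$ and
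\begin{align*}
u_j(x)&:=(1+\delta)x_j+2\xi_j\sum_{k>j}\varepsilon^k\rho(x_k/\varepsilon^k),\\
q(x)&:=\frac{c_d-4\delta}{2}\norm{x}^2+\sum_{j=1}^d\varepsilon^{2j}\sigma(x_j/\varepsilon^j).
\end{align*}
The matrix $Du$ is upper triangular, with entries $2\xi_j\xi_k$ above the diagonal and $1+\delta+O(\varepsilon)$ on it, uniformly in $x$. For small $\varepsilon$, its symmetric part is therefore at least $\xi\xi^{\top}$. So $u$ is monotone, and $\norm{u}\leq1+2\delta$ on the unit ball.

We claim that $D^2q(x)$ does not control $Du(x)$ at any point $x$. If it did, it would be positive semidefinite, so no $x_j/\varepsilon^j$ would lie in $\Lambda$. Then $\Xi:=\operatorname{diag}(\xi)$ would be orthogonal and $Du(x)=\Xi V\Xi+\delta I+O(\varepsilon)$, giving $\norm{Du(x)}\geq c_d-2\delta$. This is incompatible with $D^2q\preceq(c_d-3\delta)I$.

Suppose that $u$ is Lipschitz relative to an $L'$-Lipschitz convex $g$ on the open unit ball, and that $g-q$ has a local maximum at an interior point $x$. Let $(u^n,g^n)$ be mollifications of $(u,g)$. Then $g^n-q-\norm{\cdot-x}^4$ has local maxima at points $x^n\to x$. There, $D^2g^n(x^n)$ controls $Du^n(x^n)$ and $D^2g^n(x^n)\preceq D^2q(x)+o(1)I$. In the limit, $D^2q(x)$ controls $Du(x)$, which is impossible. So $g-q$ attains its maximum over the closed unit ball at a boundary point $x$. For small $\varepsilon$, this gives
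\[
L'\geq\langle\nabla q(x),x\rangle\geq c_d-5\delta.
\]

Let $T$ be a maximally monotone extension, with range in $\overline{B}(0;1)$, of the restriction of $u/(1+2\delta)$ to the unit ball. Then $T^\circ=u/(1+2\delta)$ almost everywhere on that ball. So $T$ has the required property once $(1+2\delta)L<c_d-5\delta$.
\end{proof}

Thus the optimal constants are $c_1=1$, $c_2=1+\sqrt2$, $c_3=2+\sqrt3$, and $c_d\sim4d/\pi$. In particular, no bound holds uniformly in the dimension.

\begin{remark}[For geometers]
For symmetric $M$, a finite phase $\Theta(M,Q)$ is the sum of the arctangents of the eigenvalues of $MQ$. This is the Lagrangian phase of Harvey and Lawson \cite{HL}, and \eqref{eq:equation} is then a real form of the deformed Hermitian--Yang--Mills equation (see \cite{JY,Che}). The idea that an integral identity determines the attainable phase comes from that theory. Steps 3 and 4 above follow the pattern of the comparison principle of Bedford and Taylor \cite{BT}, and the role of convexity in the inverse Hessian is familiar from \cite{ALL}. The additional ingredient is Lemma \ref{lem:phase}. It shows that the convexity survives for non-symmetric $M$, and that a phase below $\pi/4$ keeps the full norm of $A$ from reaching $1$.
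\end{remark}

\section{Bregman distances and rates of convergence}
\subsection{A general three-point inequality}
If $g$ is differentiable at $z$, its Bregman distance is
\[
D_g(w,z):=g(w)-g(z)-\langle\nabla g(z),w-z\rangle.
\]
The relaxed relative Lipschitzness of \cite{JT} asks that $\langle F(w)-F(z),w-v\rangle$ be bounded by a constant multiple of
\[
\Delta:=D_g(w,z)+D_g(v,w)+D_g(v,z).
\]
The second-order condition gives this up to a logarithmic correction, with constants independent of the dimension.

\begin{theorem}\label{thm:three}
Let $F$ be Lipschitz relative to $g$ on $U$. Let $z,w\in U$ be Lebesgue points of $F$ at which $g$ is differentiable, and let $v\in U$. Then, for all $0<\kappa\leq\frac12$,
\[
|\langle F(w)-F(z),v-w\rangle|\leq32\sqrt{\log(1+1/\kappa)}\,\Delta+4\kappa D_g(z,w).
\]
\end{theorem}
\begin{proof}
By mollification, we may assume that $F$ and $g$ are smooth. We may also assume $z=0$, $F(0)=0$, $g(0)=0$ and $\nabla g(0)=0$. Then $g\geq0$ and $g(w)+g(v)\leq\Delta$, so $g\leq\Delta$ on the triangle with vertices $0,w,v$. Put
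\[
\ell:=\log(1+1/\kappa)\geq1,\qquad e:=(1-\kappa)v-w,\qquad p_s:=w+se,\qquad\chi(s):=6s(1-s).
\]
For $(\tau,s)\in[0,1]^2$, define
\[
G(\tau,s):=g(\tau p_s),\qquad f(\tau,s):=\tau\langle F(\tau p_s),e\rangle,\qquad\varphi(\tau,s):=\int_0^\tau\langle F(tp_s),p_s\rangle\,dt.
\]
Subscripts on these three functions denote partial derivatives. By \eqref{eq:rel}, we have $|\varphi_{\tau\tau}|\leq G_{\tau\tau}$, and hence $|\varphi|\leq G\leq\Delta$. Further, $|f_s|\leq G_{ss}$ and
\begin{equation}\label{eq:curl}
|f_\tau-\varphi_{s\tau}|=\tau\,\big|\langle DF(\tau p_s)p_s,e\rangle-\langle DF(\tau p_s)e,p_s\rangle\big|\leq2\sqrt{G_{\tau\tau}G_{ss}}.
\end{equation}

We first bound the two second derivatives of $G$. Integration by parts gives, for every $\tau$,
\[
\int_0^1\chi G_{ss}\,ds=6G(\tau,0)+6G(\tau,1)-12\int_0^1G\,ds\leq6\Delta.
\]
The point $p_s/(1-\kappa s)$ lies on the segment $[w,v]$. So convexity yields $\kappa s\,G_\tau(1,s)\leq\Delta$, and therefore
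\[
\int_0^1\!\!\int_0^1\chi(s)(1-\tau+\kappa)G_{\tau\tau}\,d\tau\,ds=\int_0^1\chi(s)\big(G(1,s)+\kappa G_\tau(1,s)\big)\,ds\leq4\Delta.
\]
Now integrate \eqref{eq:curl} against $\chi$ and apply the Cauchy--Schwarz inequality with the weight $1-\tau+\kappa$. Since $f$ and $\varphi$ vanish at $\tau=0$ and $\int_0^1|\chi'|=3$, we obtain
\begin{equation}\label{eq:average}
\Big|\int_0^1\chi(s)f(1,s)\,ds\Big|\leq\Big|\int_0^1\chi'(s)\varphi(1,s)\,ds\Big|+2\sqrt{24\ell}\,\Delta\leq\big(3+10\sqrt\ell\big)\Delta.
\end{equation}

Next, we compare this average with $f(1,0)=\langle F(w),e\rangle$. We have $e=(1-\kappa)(v-w)-\kappa w$ and $\langle\nabla g(w),w\rangle=g(w)+D_g(z,w)$, so
\[
-G_s(1,0)=(1-\kappa)\big(D_g(v,w)+g(w)-g(v)\big)+\kappa\big(g(w)+D_g(z,w)\big)\leq\Delta+\kappa D_g(z,w).
\]
Also, $\int_0^1\chi G_s(1,s)\,ds=-\int_0^1\chi'G(1,s)\,ds\leq\frac32\Delta$. Since $|f(1,s)-f(1,0)|\leq G_s(1,s)-G_s(1,0)$ and $\int_0^1\chi=1$, it follows from \eqref{eq:average} that
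\[
|\langle F(w),e\rangle|\leq\big(\tfrac{11}2+10\sqrt\ell\big)\Delta+\kappa D_g(z,w).
\]
Finally, $|\langle F(w),w\rangle|=|\varphi_\tau(1,0)|\leq G_\tau(1,0)\leq\Delta+D_g(z,w)$. Hence
\[
(1-\kappa)|\langle F(w),v-w\rangle|\leq\big(6+10\sqrt\ell\big)\Delta+2\kappa D_g(z,w),
\]
which implies the claim.
\end{proof}

\begin{remark}
The factor $\sqrt{\log(1/\kappa)}$ is necessary in Theorem \ref{thm:three}. On the upper half plane, $F(x)=(\log x_2,0)$ is Lipschitz relative to $g(x)=\frac12x_1^2-\log x_2$. Put $N:=\log(1/\kappa)$ and take $z=(0,1)$, $w=(0,\kappa)$ and $v=(\sqrt N,\kappa)$. The left side is then $N^{3/2}$, while $\Delta\leq3N$ and $\kappa D_g(z,w)\leq1$. We do not know whether the logarithm can always be avoided by another choice of $g$. Nor do we know whether $g$ in Theorem \ref{thm:main} can be chosen of class $C^1$ when $T$ is continuous.
\end{remark}

We can now describe the class of operators in Moudafi's problem.

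\begin{theorem}\label{thm:char}
For $F\in L^1_{\mathrm{loc}}(U;\R^d)$, the following are equivalent:
\begin{enumerate}
\item There are maximally monotone $T,S$ with $U\subseteq\mathrm{dom}\,T\cap\mathrm{dom}\,S$ and $F=T^\circ-S^\circ$ almost everywhere on $U$.
\item $F$ is Lipschitz relative to some convex function on $U$.
\item There are a convex function $g$ on $U$ and a null set outside of which $g$ is differentiable such that
\[
|\langle F(w)-F(z),v-w\rangle|\leq D_g(w,z)+D_g(z,w)+D_g(v,w)+D_g(v,z)
\]
for all $z,w\in U$ outside this null set and all $v\in U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Exhaust $U$ by nonempty bounded open convex sets $U_n$ with $\overline{U_n}\subseteq U_{n+1}$. The restrictions of $T$ and $S$ to $U_n$ have bounded maximally monotone extensions. So Theorem \ref{thm:main} gives convex functions $g_n:\R^d\to\R$ such that $F$ is Lipschitz relative to $g_n$ on $U_n$.

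We glue these by Hartman's construction \cite{Har} (see also \cite{VZ}). Put $G_0:=g_1$ and
\[
G_{n+1}:=\max\{G_n,\ g_{n+2}-a_n+b_n\operatorname{dist}(\cdot,U_n)\}.
\]
Here $a_n$ is so large that $G_{n+1}=G_n$ on $U_n$. Then $b_n>0$ is chosen so large that the second entry exceeds the first on $\overline{U_{n+2}}\setminus U_{n+1}$. By induction, using locality and stability under maxima, $F$ is Lipschitz relative to $G_n$ on $U_{n+1}$. The locally stationary limit of the $G_n$ gives (2).

For the implication from (2) to (3), take $\kappa=\frac12$ in Theorem \ref{thm:three} and replace $g$ by $34g$.

Assume (3). Taking $v=z$ shows that $F+2\nabla g$ is monotone outside a null set. Let $T$ be a maximally monotone extension of this map, and let $S$ be one of $2\partial g$. Their domains contain dense subsets of $U$, hence contain $U$, and (1) follows.
\end{proof}

\subsection{An application to Moudafi's problem}
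Let $S,T,R$ be maximally monotone operators on $\R^d$, where $T$ and $R$ have their ranges in $\overline{B}(0;C_T)$ and $\overline{B}(0;C_R)$. We look for points of
\[
\Gamma:=\{x\mid0\in\mathcal{A}x\},\qquad\mathcal{A}:=S+R-T,
\]
using backward steps for $S$ and forward steps for $T$ and $R$. The case $R=0$ is Moudafi's problem. The case $T=0$ includes all variational inequalities with a bounded monotone operator. No continuity is assumed.

Fix $L>0$ with $L\geq c_d(C_T+C_R)$. By Theorem \ref{thm:main}, $F:=T^\circ-R^\circ$ is Lipschitz relative to an $L$-Lipschitz convex function $g_0$, and hence relative to
\[
g:=g_0+\tfrac L2\norm{\cdot}^2.
\]
As $g$ need not be differentiable, we index Bregman distances by subgradients and write
\[
V(p,y):=g(p)+g^*(y)-\langle p,y\rangle=g(p)-g(x)-\langle y,p-x\rangle,\qquad x=\nabla g^*(y).
\]
For this $x$, we have
\begin{equation}\label{eq:V}
\norm{y-Lx}\leq L,\qquad\tfrac L2\norm{p-x}^2\leq V(p,y)\leq2L\norm{p-x}+\tfrac L2\norm{p-x}^2.
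\end{equation}

\begin{lemma}\label{lem:selection}
There is a map $W:\R^d\to\R^d$ with $W(y)\in(T-R)(\nabla g^*(y))$ for all $y$ and with the following property. For all $y,y',v\in\R^d$ and $0<\kappa\leq\frac12$, writing $w:=\nabla g^*(y')$,
\[
|\langle W(y')-W(y),v-w\rangle|\leq38\sqrt{\log(1+1/\kappa)}\,\big(V(w,y)+V(v,y')+V(v,y)\big)+4\kappa L.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{G}(x)$ be the convex hull of all limits of $(\nabla g(x_n),F(x_n))$, where $x_n\to x$ runs through Lebesgue points of $F$ at which $g$ is differentiable. The second components of $\mathcal{G}(x)$ lie in $Tx-Rx$. The first components fill $\partial g(x)$, because $F$ is bounded and $\partial g(x)$ is the convex hull of the limits of gradients taken outside any null set. So we may choose $W(y)$ with $(y,W(y))\in\mathcal{G}(\nabla g^*(y))$.

For fixed $z,w,v$, the conclusion of Theorem \ref{thm:three} consists of two inequalities that are affine in $(\nabla g(z),F(z))$ and $(\nabla g(w),F(w))$. It therefore extends, by limits and convex combinations, to all elements of $\mathcal{G}(z)$ and $\mathcal{G}(w)$. With $z:=\nabla g^*(y)$, its last term becomes $4\kappa V(z,y')$. By \eqref{eq:V},
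\[
V(z,y')\leq L+\tfrac32L\norm{z-w}^2\leq L+3V(w,y),
\]
and the claim follows.
\end{proof}

Given $y_0\in\R^d$, put $\mu_n:=1/(108\sqrt{\log(n+2)})$ and consider the iteration
\begin{equation}\label{eq:alg}
\begin{cases}
x_n:=\nabla g^*(y_n),\\
y_n'+\mu_ns_n=y_n+\mu_nW(y_n)\quad\text{with }y_n'\in\partial g(w_n)\text{ and }s_n\in Sw_n,\\
r_n:=s_n-W(y_n'),\\
y_{n+1}:=y_n-\frac{\mu_n}{2}r_n.
\end{cases}
\end{equation}
The second line can be solved for $w_n,y_n',s_n$ because $\partial g+\mu_nS$ is maximally and strongly monotone. It is Moudafi's step with $\partial g$ in place of the identity and without Yosida regularization. Note that $r_n\in\mathcal{A}w_n$. The last line is an extragradient correction \cite{Nem} with a halved step, as in \cite{DDJ,JT}. The first computation in the proof below is the one used for relaxed mirror prox in \cite{JT}.

We call $p$ a \emph{Minty point} if $\langle r,x-p\rangle\geq0$ for all $x$ and all $r\in\mathcal{A}x$. If $\mathcal{A}$ is monotone, every point of $\Gamma$ is a Minty point.

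\begin{theorem}\label{thm:alg}
The iteration \eqref{eq:alg} has the following properties.
\begin{enumerate}
\item Let $\mathcal{A}$ be monotone, let $N\geq1$ and put $\overline{w}_N:=\sum_{n<N}\mu_nw_n/\sum_{n<N}\mu_n$. Then, for all $p$ and all $q\in\mathcal{A}p$,
\[
\langle q,\overline{w}_N-p\rangle\leq216\,L\,(1+\norm{x_0-p})^2\,\frac{\sqrt{\log(N+1)}}{N}.
\]
\item Let $p$ be a Minty point, with $\mathcal{A}$ not necessarily monotone, and let $b\geq1+\norm{x_0-p}$. Then $(x_n)$ is bounded and has a cluster point in $\Gamma$. For every integer $m\geq3b$, there is an $n$ with $m^4\leq n<2m^4$ and
\[
\operatorname{dist}\Big(0,\operatorname{conv}\mathcal{A}\big(\overline{B}(x_n;3b/m)\big)\Big)\leq648\,L\,\frac{\sqrt{\log(2m^4+1)}}{m}.
\]
\item If $\Gamma$ is nonempty and consists of Minty points, then $(x_n)$ converges to a point of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Delta_n:=V(w_n,y_n)+V(x_{n+1},y_n')+V(x_{n+1},y_n)$. For any $p$, the definition of $V$ gives
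\begin{align*}
V(p,y_{n+1})-V(p,y_n)&=-V(x_{n+1},y_n)-\tfrac{\mu_n}2\langle r_n,x_{n+1}-p\rangle,\\
\langle y_n-y_n',x_{n+1}-w_n\rangle&=V(w_n,y_n)+V(x_{n+1},y_n')-V(x_{n+1},y_n).
\end{align*}
Since $\mu_nr_n=y_n-y_n'+\mu_n(W(y_n)-W(y_n'))$, these combine to
\[
V(p,y_{n+1})-V(p,y_n)+\tfrac{\mu_n}2\langle r_n,w_n-p\rangle=-\tfrac12\Delta_n+\tfrac{\mu_n}2\langle W(y_n')-W(y_n),x_{n+1}-w_n\rangle.
\]
Apply Lemma \ref{lem:selection} with $\kappa_n:=1/((n+1)(n+3))$, so that $1+1/\kappa_n=(n+2)^2$. As $38\sqrt2\leq54$, we obtain the quasi-Fej\'er inequality
\begin{equation}\label{eq:fejer}
V(p,y_{n+1})+\tfrac14\Delta_n+\tfrac{\mu_n}2\langle r_n,w_n-p\rangle\leq V(p,y_n)+L\kappa_n.
\end{equation}
Summing, and using $\sum\kappa_n\leq1$ and \eqref{eq:V}, we get
\begin{equation}\label{eq:sum}
V(p,y_N)+\tfrac14\sum_{n<N}\Delta_n+\tfrac12\sum_{n<N}\mu_n\langle r_n,w_n-p\rangle\leq L(1+\norm{x_0-p})^2.
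\end{equation}

\begin{enumerate}
\item Monotonicity gives $\langle q,w_n-p\rangle\leq\langle r_n,w_n-p\rangle$. The claim follows from \eqref{eq:sum} and $\sum_{n<N}\mu_n\geq N\mu_{N-1}$.

\item For a Minty point $p$, all terms on the left of \eqref{eq:sum} are nonnegative. By \eqref{eq:V}, the sequences $(x_n)$, $(w_n)$, $(y_n)$ and $(y_n')$ are bounded, and
\[
\sum_{j=0}^\infty\big(\norm{w_j-x_j}^2+\norm{x_{j+1}-x_j}^2\big)\leq8b^2.
\]
Split $[m^4,2m^4)$ into $m^3$ blocks of length $m$. On one of them, say $J=[n,n+m)$, this sum is at most $8b^2/m^3$. By the Cauchy--Schwarz inequality, $x_{n+m}$ and all $w_j$ with $j\in J$ lie in $\overline{B}(x_n;3b/m)$. Then $\norm{y_n-y_{n+m}}\leq3L$ by \eqref{eq:V}. With the weights $\gamma_j:=\mu_j/\sum_{k\in J}\mu_k$, we obtain the stated bound:
\[
\Big\lVert\sum_{j\in J}\gamma_jr_j\Big\rVert=\frac{2\norm{y_n-y_{n+m}}}{\sum_{j\in J}\mu_j}\leq648\,L\,\frac{\sqrt{\log(2m^4+1)}}{m}.
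\]

Let $m\to\infty$ along a subsequence for which these points $x_n$ converge to some $\overline{x}$ and $\sum_J\gamma_jW(y_j')$ converges to some $\xi$. Then $\xi\in T\overline{x}-R\overline{x}$ by upper semicontinuity and convexity of the values, and $\sum_J\gamma_js_j\to\xi$. The sequence $(\mu_js_j)$ is bounded by \eqref{eq:alg}, so
\[
\max_{j\in J}\norm{s_j}\norm{w_j-x_n}=O\big(\sqrt{\log m}/m\big).
\]
For every $a$ and $a^*\in Sa$, it follows that
\[
0\leq\sum_{j\in J}\gamma_j\langle s_j-a^*,w_j-a\rangle\longrightarrow\langle\xi-a^*,\overline{x}-a\rangle.
\]
By maximality, $\xi\in S\overline{x}$. Hence $\overline{x}\in\Gamma$.

\item The cluster point $\overline{x}$ from (2) is now a Minty point. By \eqref{eq:V}, $V(\overline{x},y_n)\to0$ along a subsequence. By \eqref{eq:fejer} with $p=\overline{x}$, this holds along the whole sequence, and so $x_n\to\overline{x}$.\qedhere
\end{enumerate}
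\end{proof}

\begin{remark}
Up to $\sqrt{\log N}$, the rate in (1) is the rate $O(1/N)$ that mirror prox has for Lipschitz operators \cite{Nem}. The standard rate of mirror descent for merely bounded operators is $O(1/\sqrt N)$. Since $g$ and $W$ depend on the operators, (1) is not a statement about oracle complexity. It says that, in finite dimensions, the gap between these two rates can always be closed up to that factor by a suitable choice of geometry.
\end{remark}

\end{document}
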